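\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\nys}[2]{#1\langle #2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of the\\ Randomized Nystr\"om Preconditioning Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frangella, Tropp, and Udell proved that the randomized Nystr\"om
preconditioner brings the expected condition number of a regularized linear
system below $28$ when the sketch size is about three times the effective
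dimension. This paper gives a short, elementary proof of their theorem, with
the same hypotheses and sketch size, and with $14$ in place of $28$. The main
step is to append one column to the sketch and compute the volume of an
ellipsoid in polar coordinates. The argument uses no Gaussian comparison
theorem, no estimate for the singular values of a random matrix, and no
splitting of the spectrum. It also shows that the failure probability is
exponentially small in the sketch size.
\end{abstract}

\section{Motivation}

Saad begins his chapter on preconditioning techniques
\cite[Ch.~10]{Saad} with a caution:

\begin{quotation}
``Finding a good preconditioner to solve a given sparse linear system is often
viewed as a combination of art and science.''
\end{quotation}

For regularized positive-semidefinite (psd) systems, sparse or dense,
Frangella, Tropp, and Udell \cite{FTU} supplied a rule that comes with a
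guarantee. Their theorem sees the matrix through a single number, the
effective dimension. Its proof, however, draws on a good deal of random matrix
theory. The purpose of this paper is to derive the theorem from the rotational
symmetry of the Gaussian distribution and a few facts about determinants.

\subsection{The preconditioner}

Let $A\in\R^{n\times n}$ be psd, let $\mu>0$, and put $A_\mu=A+\mu I$. The
task is to solve $A_\mu x=b$. Draw a matrix $\Omega\in\R^{n\times\ell}$ with
independent standard normal entries, and form the Nystr\"om approximation
\begin{equation}\label{eq:nys}
\hat A=(A\Omega)(\Omega^TA\Omega)^\dagger(A\Omega)^T=U\hat\Lambda U^T.
\end{equation}
Here $U$ has $\min\{\ell,n\}$ orthonormal columns, and the diagonal matrix
$\hat\Lambda$ lists the leading eigenvalues
$\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ of $\hat A$, some of which may
vanish. An eigenvalue whose index exceeds $n$ is read as zero. The
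preconditioner proposed in \cite[Sec.~17]{MT} and analyzed in \cite{FTU} is
\begin{equation}\label{eq:P}
P=\frac{1}{\hat\lambda_\ell+\mu}\,U(\hat\Lambda+\mu I)U^T+(I-UU^T).
\end{equation}

\subsection{Guarantees}

The sketch size $\ell$ is chosen according to the \emph{effective dimension}
\[
\deff(\mu)=\sum_{j=1}^n\frac{\lambda_j(A)}{\lambda_j(A)+\mu}.
\]

\begin{theorem}[Nystr\"om preconditioning]\label{thm:main}
Let $A$ be psd and let $\mu>0$. Define $P$ by \eqref{eq:nys} and \eqref{eq:P}
with $\ell=2\lceil1.5\,\deff(\mu)\rceil+1$. Then the condition number
$\kappa=\kappa_2(P^{-1/2}A_\mu P^{-1/2})$ satisfies
\[
\E\,\kappa<14
\qquad\text{and}\qquad
\Prob\{\kappa>56\}<2^{-\ell}.
\]
\end{theorem}

\noindent
The proof appears in Section~\ref{sec:proof}.

The main theorem of \cite{FTU} (Theorem~1.1 there, restated as Theorem~5.1)
asserts that $\E\,\kappa<28$ under the same hypotheses, whence
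$\Prob\{\kappa>56\}<1/2$. The smaller failure probability carries over to the
preconditioned conjugate gradient method (PCG).

\begin{corollary}[Convergence of PCG]
In the setting of Theorem~\ref{thm:main}, let $A_\mu x_\star=b$, and run PCG
from $x_0=0$. With probability greater than $1-2^{-\ell}$, the iterates obey
\[
\|x_k-x_\star\|_{A_\mu}\le2\,(0.77)^k\,\|x_\star\|_{A_\mu}
\quad\text{for all }k\ge0.
\]
\end{corollary}

\noindent
Indeed, the classical estimate \cite[Thm.~38.5]{TB}, applied in the variable
$P^{1/2}x$, bounds the relative error by
$2\bigl((\sqrt\kappa-1)/(\sqrt\kappa+1)\bigr)^k$.

\subsection{Comparison to prior analyses}

The difficulty in Theorem~\ref{thm:main} is to bound $\E\|A-\hat A\|$ by a
multiple of $\mu$, however large $\|A\|$ may be. The proof in \cite{FTU}
follows Halko, Martinsson, and Tropp \cite{HMT}. It splits the spectrum into a
head and a tail, partitions $\Omega$ into corresponding blocks $\Omega_1$ and
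$\Omega_2$, and estimates a weighted norm of $\Omega_2\Omega_1^\dagger$.
Table~\ref{tab:compare} lists the tools involved. Tropp and Webber \cite{TW}
recast the splitting in terms of parallel sums, and then appeal to random
matrix theory. Work on the equivalent problem of random sections of ellipsoids
\cite{GLTV,HKNPU} also combines a splitting with Gaussian comparison and
singular value estimates. The sharp bounds of Epperly and Webber \cite{EW}
concern the Frobenius error of the randomized SVD, which corresponds to the
trace of $A-\hat A$.

\begin{table}[t]
\centering\small
\caption{\textbf{Ingredients of the bound on $\E\|A-\hat A\|$.}}
\label{tab:compare}
\smallskip
\begin{tabular}{|p{0.15\textwidth}|p{0.37\textwidth}|p{0.36\textwidth}|}
\hline
\textbf{Step} & \textbf{Proof in \cite{FTU}} & \textbf{This paper}\\
\hline
Reduction & Structural error bound for a split spectrum
 & Schur complement of one extra column\\
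\hline
Symmetry and comparison & Slepian's lemma, leading to a squared Chevet
 inequality & Rotation invariance and polar coordinates\\
\hline
Gaussian moments & $\E\|\Omega_1^\dagger\|_F^2$ and
 $\E\|\Omega_1^\dagger\|^2$, quoted from the theory of Wishart matrices
 & $\E g^{2p}=(2p-1)!!$ for a scalar, and $\E(\det H)^2=m!$ for an
 $m\times m$ matrix\\
\hline
Effective dimension & Bounds on an eigenvalue and on a tail sum
 & The substitution $A(A+tI)^{-1}$ and the AM--GM inequality\\
\hline
\end{tabular}
\end{table}

A second line of work \cite{AM,Bach,MM} passes from $A$ to $A(A+tI)^{-1}$ and
applies matrix concentration. This yields $\|A-\hat A\|=O(\mu)$ with high
probability. Such a statement does not by itself control the expectation,
because the error on the exceptional event is bounded only by $\|A\|$. We
borrow the substitution from these papers, and we use it at every scale $t$.

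Several other ingredients have precedents. Proposition~\ref{prop:cond} and the
bound on $\lambda_\ell$ in Section~\ref{sec:proof} come from
\cite[Prop.~5.3, Lem.~5.4]{FTU}; they are proved again here in a few lines.
Estimating a norm with a random probe goes back at least to Dixon
\cite{Dixon}. Derezi\'nski and Rebrova \cite{DR}, among others, analyze
Gaussian sketches by leaving out one vector. Elementary symmetric polynomials
are familiar from volume sampling \cite{DRVW}. The closest relative of
Proposition~\ref{prop:moment} is due to Divan and Gilles \cite[Thm.~3.1]{DG};
see also Epperly \cite{Epperly}. Divan and Gilles bound the expected
\emph{trace} error after $m-1$ steps of randomly pivoted Cholesky by
$(m!\,e_m(A))^{1/m}$, and they estimate the symmetric polynomial $e_m$ through
its generating function, as we do. Finally, the connection between Gaussian
determinants and volumes of ellipsoids is classical; see \cite{KZ}. What
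appears to be new is the use of the identity \eqref{eq:identity} to control
the \emph{spectral} norm, and the resulting route to Theorem~\ref{thm:main}.

\subsection{Roadmap}

Section~\ref{sec:nys} presents a moment bound for the Nystr\"om error.
Section~\ref{sec:analysis} combines it with two deterministic facts to prove
Theorem~\ref{thm:main}. Appendix~\ref{app} proves the four supporting
statements from first principles.

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and
$\|u\|_M^2=u^TMu$. We use $\preceq$ for the Loewner order, $\dagger$ for the
pseudoinverse, and $\kappa_2$ for the spectral condition number. Eigenvalues
$\lambda_j(\cdot)$ are listed in decreasing order, and $\lambda_j$ alone means
$\lambda_j(A)$. For a psd matrix $B\in\R^{n\times n}$, set
\[
e_m(B)=\sum_{S\subseteq\{1,\dots,n\},\ |S|=m}\ \prod_{j\in S}\lambda_j(B).
\]
This is the coefficient of $s^m$ in $\det(I+sB)$, and it is zero when $m>n$.

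\section{The Nystr\"om approximation}\label{sec:nys}

We will apply one test matrix to several psd matrices, so it helps to display
both arguments in the notation.

\subsection{Definition and basic properties}

For psd $B\in\R^{n\times n}$ and any $X\in\R^{n\times\ell}$, write
\[
\nys BX=(BX)(X^TBX)^\dagger(BX)^T.
\]
Thus $\hat A=\nys A\Omega$. The following description of the error is
standard.

\begin{lemma}[Nystr\"om error]\label{lem:basic}
We have $0\preceq\nys BX\preceq B$, and
\begin{equation}\label{eq:var}
\|B-\nys BX\|=\max\bigl\{v^TBv:\ \|v\|\le1,\ X^TB^{1/2}v=0\bigr\}.
\end{equation}
\end{lemma}

\noindent
See Appendix~\ref{app:basic} for the proof.

\subsection{A moment bound for the randomized approximation}

The next result holds all of the Gaussian analysis that we need.

\begin{proposition}[Randomized Nystr\"om error: Moment bound]
\label{prop:moment}
Let $B\in\R^{n\times n}$ be psd, let $p\ge1$ be an integer, and let
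$\Omega\in\R^{n\times(2p-1)}$ be standard normal. Then
\[
\E\,\|B-\nys B\Omega\|^p\le\sqrt{2^p\,e_{2p}(B)}.
\]
\end{proposition}

\noindent
See Appendix~\ref{app:moment} for the proof.

The bound comes from an exact formula. Append an independent standard normal
column $z$ to the test matrix to get $G=[\,\Omega\ \ z\,]$. Then
\begin{equation}\label{eq:identity}
\E\,\bigl(z^T(B-\nys B\Omega)z\bigr)^p=\E\sqrt{\det(G^TBG)}.
\end{equation}
The right side is the mean volume of a random ellipsoid in $\R^{2p}$, relative
to the unit ball. The left side is the mean $(2p)$th power of its radius along
the last coordinate axis. The two agree because the law of the ellipsoid is
invariant under rotations.

\section{Analysis of the preconditioner}\label{sec:analysis}

Two deterministic facts connect Proposition~\ref{prop:moment} with
Theorem~\ref{thm:main}. Replacing $(A,\mu)$ by $(A/\mu,1)$ leaves $P$,
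$\kappa$, and the effective dimension unchanged. \emph{From now on, we take
$\mu=1$}, and we abbreviate
\[
d=\deff(1)\qquad\text{and}\qquad E=A-\hat A.
\]

\subsection{The condition number}

The first fact reduces the theorem to a bound on $\|E\|$.

\begin{proposition}[Condition number: Deterministic bound]\label{prop:cond}
For every test matrix $\Omega\in\R^{n\times\ell}$, we have
$\kappa\le1+\lambda_\ell+\|E\|$.
\end{proposition}

\noindent
See Appendix~\ref{app:cond} for the proof.

\subsection{The effective dimension}

It would not suffice to apply Proposition~\ref{prop:moment} to $A$ itself,
since one huge eigenvalue can make $e_{2p}(A)$ huge. The second fact lets us
work with a matrix whose eigenvalues are all less than one.

\begin{lemma}[Damping the spectrum]\label{lem:damp}
Fix $t>1$, and put $B=A(A+tI)^{-1}$.
\begin{enumerate}
\item For every test matrix $\Omega$, if $\|E\|\ge t$, then
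$\|B-\nys B\Omega\|\ge1/2$.
\item For every integer $m\ge1$, we have $e_m(B)\le t^d/(t-1)^m$.
\end{enumerate}
\end{lemma}

\noindent
See Appendix~\ref{app:damp} for the proof.

Item~2 explains the role of the effective dimension. As $t$ grows, $e_m(B)$
decays at least as fast as $t^{d-m}$, uniformly in $A$. Each column of the
sketch beyond the first $d$ therefore makes the tail of $\|E\|$ lighter.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

It remains to apply Markov's inequality and integrate.

\begin{proof}
If $A=0$, then $\kappa=1$. Otherwise $d>0$, and $\ell=2p-1$ with
$p=\lceil1.5\,d\rceil+1$. In particular, $p\ge2$ and $d/2\le(p-1)/3$.

Keeping only the first $\ell$ terms of the sum that defines $d$, we get
$\ell\lambda_\ell/(\lambda_\ell+1)\le d<\ell/3$. Hence $\lambda_\ell<1/2$, and
Proposition~\ref{prop:cond} gives
\begin{equation}\label{eq:kappa}
\kappa<1.5+\|E\|.
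\end{equation}

Fix $t\ge8$, and let $B=A(A+tI)^{-1}$. Use, in order, item~1 of
Lemma~\ref{lem:damp} with Markov's inequality, then
Proposition~\ref{prop:moment}, then item~2 of Lemma~\ref{lem:damp}:
\[
\Prob\{\|E\|\ge t\}
\le2^p\,\E\|B-\nys B\Omega\|^p
\le\sqrt{8^p\,e_{2p}(B)}
\le t^{d/2}\Bigl(\frac{\sqrt8}{t-1}\Bigr)^p.
\]
Because $t\ge8$, we have $\sqrt8/(t-1)\le\sqrt{12}/t$ and
$\sqrt{12}\,t^{-2/3}<1$. The relations $d/2\le(p-1)/3$ and $p\ge2$ now yield
\begin{equation}\label{eq:tail}
\Prob\{\|E\|\ge t\}
\le t^{-1/3}\bigl(\sqrt{12}\,t^{-2/3}\bigr)^p
\le12\,t^{-5/3}.
\end{equation}
Therefore
\[
\E\|E\|\le8+\int_8^\infty12\,t^{-5/3}\,dt=12.5,
\]
and \eqref{eq:kappa} shows that $\E\,\kappa<14$.

Last, $\kappa>56$ forces $\|E\|\ge54$. Since
$\sqrt{12}\cdot54^{-2/3}<3.5/14=1/4$, the first inequality in \eqref{eq:tail}
bounds the probability of this event by $4^{-p}<2^{-\ell}$.
\end{proof}

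\section{Conclusion}

The guarantee of Frangella, Tropp, and Udell follows from one volume identity,
applied to the matrices $A(A+tI)^{-1}$. The identity gives access to a moment
of the error whose order is proportional to the sketch size, and at that order
a single random probe suffices to measure the spectral norm. We chose the
constants to keep the arithmetic short, and we do not claim that $14$ is
optimal. The proof relies on exact rotation invariance, so it does not cover
sparse sketches or column sampling.

\appendix
\section{Proofs of supporting results}\label{app}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Put $Y=B^{1/2}X$. The matrix $Q=I-Y(Y^TY)^\dagger Y^T$ is the orthogonal
projector onto $\ker Y^T$, and
\begin{equation}\label{eq:proj}
B-\nys BX=B^{1/2}QB^{1/2}.
\end{equation}
The order relations follow from $0\preceq Q\preceq I$. Moreover,
$\|B^{1/2}QB^{1/2}\|=\|B^{1/2}Q\|^2$, which is the maximum in \eqref{eq:var}.
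\qed

\subsection{Proof of Proposition~\ref{prop:moment}}\label{app:moment}

Let $m=2p$. Draw a standard normal vector $z\in\R^n$ independent of $\Omega$,
and set
\[
F=B-\nys B\Omega,\qquad G=[\,\Omega\ \ z\,]\in\R^{n\times m},\qquad W=G^TBG.
\]
If $\rank B<m$, then $\range(B^{1/2}\Omega)=\range(B^{1/2})$ almost surely. In
that case $F=0$ by \eqref{eq:proj}, and there is nothing to prove. So assume
$\rank B\ge m$, which makes $W$ positive definite almost surely.

\medskip\noindent
\emph{The identity \eqref{eq:identity}.}
The ellipsoid $\{x\in\R^m:x^TW^{-1}x\le1\}$ is the image of the unit ball
under $W^{1/2}$. Its radius along a unit vector $\theta$ is
$(\theta^TW^{-1}\theta)^{-1/2}$. Compute its volume in polar coordinates, and
divide by the volume of the ball, to obtain
\begin{equation}\label{eq:polar}
\sqrt{\det W}=\int(\theta^TW^{-1}\theta)^{-p}\,d\sigma(\theta),
\end{equation}
where $\sigma$ is the uniform probability measure on the unit sphere of
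$\R^m$. For a fixed orthogonal matrix $R$, the matrix $GR$ has the same law as
$G$, so $R^TW^{-1}R$ has the same law as $W^{-1}$. Thus, for each $\theta$,
the variable $\theta^TW^{-1}\theta$ has the same law as $(W^{-1})_{mm}$. By
the Schur complement formula,
\[
\frac1{(W^{-1})_{mm}}
=z^TBz-z^TB\Omega(\Omega^TB\Omega)^{-1}\Omega^TBz=z^TFz.
\]
Taking expectations in \eqref{eq:polar} by Tonelli's theorem, we reach
$\E\sqrt{\det W}=\E(z^TFz)^p$.

\medskip\noindent
\emph{The quadratic form.}
Condition on $\Omega$, and let $u$ be a leading unit eigenvector of the psd
matrix $F$. Then $z^TFz\ge\|F\|(u^Tz)^2$, and $u^Tz$ is standard normal. Hence
\[
\E(z^TFz)^p\ge(2p-1)!!\ \E\|F\|^p,
\qquad\text{where }(2p-1)!!=1\cdot3\cdots(2p-1).
\]

\medskip\noindent
\emph{The determinant.}
Let $H$ be the matrix $G$ written in an orthonormal eigenbasis of $B$. It is
again standard normal. Denote by $H_S$ its submatrix with rows in $S$. The
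Cauchy--Binet formula gives
\[
\det W=\sum_{|S|=m}(\det H_S)^2\prod_{j\in S}\lambda_j(B).
\]
The $m!$ terms in the permutation expansion of $\det H_S$ are orthonormal
random variables, so $\E(\det H_S)^2=m!$. Therefore $\E\det W=m!\,e_m(B)$.

\medskip
Combine the three steps with $\E\sqrt{\det W}\le\sqrt{\E\det W}$ to conclude
that
\[
\bigl(\E\|F\|^p\bigr)^2
\le\frac{(2p)!}{((2p-1)!!)^2}\,e_{2p}(B)
=e_{2p}(B)\prod_{j=1}^p\frac{2j}{2j-1}
\le2^p\,e_{2p}(B).
\]
This is the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:cond}}\label{app:cond}

By \eqref{eq:P}, the matrix $\hat A+I$ agrees with $(\hat\lambda_\ell+1)P$ on
$\range(U)$ and with $P$ on its orthogonal complement. Both subspaces are
invariant. Also, $P\succeq I$, so $0\preceq E\preceq\|E\|P$. It follows that
\[
P\preceq\hat A+I\preceq A+I=(\hat A+I)+E
\preceq(\hat\lambda_\ell+1+\|E\|)\,P.
\]
Conjugating by $P^{-1/2}$ gives $\kappa\le\hat\lambda_\ell+1+\|E\|$. Finally,
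$\hat\lambda_\ell\le\lambda_\ell$ because $\hat A\preceq A$. \qed

\subsection{Proof of Lemma~\ref{lem:damp}}\label{app:damp}

For item~1, suppose that $\|E\|\ge t$. Formula \eqref{eq:var} provides a
vector $v$ with $\|v\|\le1$ and $\Omega^TA^{1/2}v=0$ for which $a=v^TAv\ge t$.
Put $w=(A+tI)^{1/2}v$, so that $B^{1/2}w=A^{1/2}v$. Then
\[
\Omega^TB^{1/2}w=0,\qquad w^TBw=a,\qquad\|w\|^2\le a+t\le2a.
\]
Testing \eqref{eq:var} with $w/\sqrt{2a}$ shows that
$\|B-\nys B\Omega\|\ge1/2$.

For item~2, put $a_j=\lambda_j/(\lambda_j+1)$, so that $\sum_ja_j=d$. The
polynomial $s\mapsto\det(I+sB)$ has nonnegative coefficients. Evaluating it at
$s=t-1$, we find that
\[
(t-1)^me_m(B)\le\det\bigl(I+(t-1)B\bigr)
=\prod_{j=1}^n\frac{t(\lambda_j+1)}{\lambda_j+t}
=\prod_{j=1}^n\frac{t}{a_j+(1-a_j)t}
\le\prod_{j=1}^nt^{a_j}=t^d.
\]
The last inequality is the weighted AM--GM inequality
$a_j+(1-a_j)t\ge t^{1-a_j}$. \qed

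\end{document}
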